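\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Limits of the Optimality Theory for Nonmonotone Semilinear Elliptic Control Problems beyond Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tracking problems for $-\Delta u+d(x,u)=q\chi_\omega$, where $d(\cdot,0)\in L^2$ and $\partial_td$ is bounded from below and bounded for bounded $t$. In dimensions two and three, Vexler proved that every local solution with an inactive set of positive measure satisfies a normal optimality system. We show that this fails in every dimension $N\ge6$. For every control region that is not dense, we construct an $x$-dependent nonlinearity and a desired state such that the problem has a unique global solution with quadratic growth and no active constraint, but no adjoint state. In dimension four we prove that the normal optimality system persists, with an adjoint state in $H^1_0$, although states may be unbounded and no growth condition is imposed. Dimension five remains open. The second-order sufficient condition can fail in every dimension $N\ge4$.
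\end{abstract}

\section{Introduction}

This paper asks in which space dimensions the optimality theory of Vexler \cite{V} for nonmonotone semilinear elliptic equations remains true. The problem is
\begin{subequations}\label{P}
\begin{equation}
\text{Minimize } J(q,u)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\alpha2\|q\|_{L^2(\omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
-\Delta u+d(x,u)=q\chi_\omega\quad\text{in }\Omega\subset\R^N,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
and
\begin{equation}
q_a\le q\le q_b\quad\text{a.e. in }\omega.
\end{equation}
\end{subequations}
The structural hypothesis is $\partial_td\ge-b$. The growth of $d$ is not restricted, and the linearized operator may have a kernel.

For state equations of this kind, Lagrange multipliers are naturally obtained in Fritz John form. Normality was established in various settings by Lions \cite{L}, Bonnans and Casas \cite{BC}, Casas, Kavian, and Puel \cite{CKP}, and Fursikov \cite{F}. For $N\in\{2,3\}$, it is shown in \cite{V} that an inactive set of positive measure suffices, and no-gap second-order conditions are derived. The counterexample to normality given there has a bang-bang control. For $N\ge4$, data in $L^2$ no longer produce bounded states. Casas and Wachsmuth \cite{CW} treat $L^2$ controls in higher dimensions under assumptions which imply that optimal controls and states are bounded.

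Normality depends on unique continuation for $-\Delta+a$ with $a=\partial_td(\cdot,\bar u)$. The classical theory requires $a\in L^{N/2}_{\rm loc}$ or a condition with the same scaling; see Jerison and Kenig \cite{JK}, de Figueiredo and Gossez \cite{FG}, and, for recent quantitative results, Malinnikova and Zhu \cite{MZ}. Kenig and Nadirashvili \cite{KN} and Koch and Tataru \cite{KT} gave counterexamples below this exponent, with no lower bound on the potential. Neither group of results decides our question. Our potential need not be integrable, but it is bounded from below, and it can be large only where the state is large.

Keeping the assumptions of \cite{V} on the data, we obtain the following results.
\begin{itemize}
\item For $N\ge6$ and any control region that is not dense in $\Omega$, we construct a problem whose unique global solution has no active constraint and no adjoint state; see Theorem~\ref{thm:six}.
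\item For $N=4$, every local solution whose inactive set has positive measure satisfies the normal optimality system, with a unique adjoint state in $H^1_0(\Omega)$; see Theorem~\ref{thm:four}.
\item The second-order sufficient condition of \cite{V} does not extend to any $N\ge4$; see Proposition~\ref{prop:ssc}.
\end{itemize}
We do not settle normality for $N=5$. Both examples use an $x$-dependent nonlinearity and an unbounded term $d(\cdot,0)\in L^2(\Omega)$; see Remark~\ref{rem:source}.

The main example rests on a compactly supported solution of the homogeneous adjoint equation. As in the constructions of Pli\'s \cite{Pl} and Meshkov \cite{Me}, see also \cite{KLP}, its frequency increases from layer to layer. Here the new frequencies are fed through thin tubes, so that the potential stays bounded from below. For $N\ge6$, an $H^2$ state can be large on all these tubes. The proof for $N=4$ combines Sawyer's modified kernels \cite{S}, weights that are $2$-plurisubharmonic in the sense of \cite{HL}, the integral behind the $\cos\pi\rho$ theorem \cite[Chapter~3]{Bo}, and H\"ormander's commutator method \cite[Chapter~VIII]{H}.

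\section{Problem Setting and Auxiliary Results}

Let $\Omega\subset\R^N$ be a bounded connected Lipschitz domain and $\omega\subset\Omega$ a set of positive measure. Let $u_d\in L^2(\Omega)$, $\alpha>0$, and $-\infty\le q_a<q_b\le\infty$. We write $Q_{\rm ad}$ for the set of $q\in L^2(\omega)$ that satisfy the bounds, and $(\cdot,\cdot)$, $\|\cdot\|$ for the $L^2$ product and norm. The following hypothesis is that of \cite{V} and is imposed throughout.

\begin{assumption}\label{ass}
The function $d(x,t)$ is measurable in $x$ and $C^1$ in $t$, and $d(\cdot,0)\in L^2(\Omega)$. The derivative $\partial_td$ is bounded on $\Omega\times[-M,M]$ for each $M$, and $\partial_td\ge-b$ for some $b\ge0$.
\end{assumption}

We call $d$ \emph{smooth} if it is $C^\infty$ in $t$ and each $t$-derivative of positive order is bounded on each $\Omega\times[-M,M]$. This implies the second-order hypothesis of \cite{V}.

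As in \cite{V}, $z\in H^1_0(\Omega)$ is a \emph{weak solution} of $-\Delta z+g=f$ if $g\varphi\in L^1(\Omega)$ and $(\nabla z,\nabla\varphi)+(g,\varphi)=(f,\varphi)$ for all $\varphi\in H^1_0(\Omega)$. A pair $(q,u)$ is admissible if $q\in Q_{\rm ad}$ and $u$ solves \eqref{state} weakly. Local solutions refer to the topology of $L^2(\omega)\times L^2(\Omega)$. The inactive set is $I(\bar q)=\{q_a<\bar q<q_b\}\subset\omega$. The \emph{normal optimality system} asks for a weak solution $\bar z$ of
\begin{subequations}\label{OS}
\begin{equation}\label{adj}
-\Delta\bar z+\partial_td(\cdot,\bar u)\bar z=\bar u-u_d
\end{equation}
such that
\begin{equation}
(\alpha\bar q+\bar z,q-\bar q)_\omega\ge0\qquad\text{for all }q\in Q_{\rm ad}.
\end{equation}
\end{subequations}
We do not require $\bar z$ to be continuous, since $u_d$ is only in $L^2$.

Let $G$ be the inverse of the Dirichlet Laplacian. Suppose that $-\Delta z+g=f\in L^2(\Omega)$ weakly and $g=|g|\sign z$. Testing with $z$ and using Kato's inequality gives
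\begin{equation}\label{kato}
\|\nabla z\|\le\|f\|_{H^{-1}},\qquad |z|\le G|f|,\qquad (|g|,|\varphi|)\le C\|f\|\|\nabla\varphi\|\quad\forall\varphi\in H^1_0(\Omega).
\end{equation}

\begin{lemma}\label{lem:limit}
Let $-\Delta z_n+g_n=f_n$ weakly with $g_n=|g_n|\sign z_n$. Suppose that $z_n\rightharpoonup z$ in $H^1_0$, $f_n\rightharpoonup f$ in $L^2$, and $g_n\to g$ a.e. Suppose also that, for some $0\le w\in H^1_0(\Omega)$, the sequence $(g_n)$ is bounded in $L^2(\{w\le k\})$ for each $k$. Then $-\Delta z+g=f$ weakly.
\end{lemma}
\begin{proof}
By \eqref{kato} and Fatou's lemma, $\varphi\mapsto(g,\varphi)$ is well defined and continuous on $H^1_0$. For bounded $\varphi\ge0$, the test function $(\varphi-w/k)_+$ vanishes outside a sublevel set of $w$, so we can pass to the limit with it. It tends to $\varphi$ in $H^1_0$ as $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:S}
For $f\in L^2(\Omega)$, the equation $-\Delta u+d(\cdot,u)+bu=f$ has a unique weak solution $Sf$, and $|Sf|\le G(|f|+|d(\cdot,0)|)$. The map $S:L^2\to L^2$ is of class $C^1$. Its derivative $S'(f)$ is compact and self-adjoint, and $S'(f)h$ is the unique weak solution of $-\Delta z+(\partial_td(\cdot,Sf)+b)z=h$.
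\end{lemma}
\begin{proof}
Truncate $d(x,t)+bt-d(x,0)$ at the heights $\pm n$. By \eqref{kato}, the solutions of the truncated equations are dominated by $w=G(|f|+|d(\cdot,0)|)$, and Lemma~\ref{lem:limit} gives $Sf$. Truncating the coefficient gives a solution $T_fh$ of the linear equation in the same way. Uniqueness, compactness of $T_f$, and continuity of $S$ follow from \eqref{kato}. Symmetry follows by testing.

Let $f_n\ne f_n'$ both tend to $f$, and put $h_n=(f_n-f_n')/\|f_n-f_n'\|$ and $z_n=(Sf_n-Sf_n')/\|f_n-f_n'\|$. Along a subsequence, $f_n$ and $f_n'$ have a common majorant in $L^2$, so the states have a common majorant $w\in H^1_0$. We may also assume that the states converge a.e., that $h_n\rightharpoonup h$, and that $z_n$ converges weakly in $H^1_0$ and a.e. We have $-\Delta z_n+a_nz_n=h_n$, where the coefficients $a_n\ge0$ are uniformly bounded on each $\{w\le k\}$ and tend to $\partial_td(\cdot,Sf)+b$ a.e. Lemma~\ref{lem:limit} gives $z_n-T_fh_n\to0$ in $L^2$. Hence $S$ is strictly differentiable at every point, and therefore $C^1$.
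\end{proof}

\begin{lemma}\label{lem:criterion}
Let $(\bar q,\bar u)$ be a local solution and $a=\partial_td(\cdot,\bar u)$. Suppose that zero is the only weak solution of $-\Delta\psi+a\psi=0$ that vanishes a.e.\ on $I(\bar q)$. Then \eqref{OS} has exactly one solution $\bar z$.
\end{lemma}
\begin{proof}
Write the state equation as $u-S(q\chi_\omega+bu)=0$ in $L^2$. Its derivative is $D(h,v)=v-T(h\chi_\omega+bv)$ with $T=S'(\bar q\chi_\omega+b\bar u)$. Let $\mathcal H$ be the linear space of bounded $h$ that vanish outside $\{q_a+\delta\le\bar q\le q_b-\delta\}$ for some $\delta>0$. The space $D(\mathcal H\times L^2)$ is closed, because it contains the closed, finite-codimensional range of $I-bT$. If $\lambda$ is orthogonal to it, then $\psi=T\lambda$ satisfies $\lambda=b\psi$ and vanishes on $I(\bar q)$. Thus $-\Delta\psi+a\psi=0$, and $\lambda=0$.

Hence $D$ maps $\operatorname{cone}(Q_{\rm ad}-\bar q)\times L^2$ onto $L^2$. The multiplier rule of Zowe and Kurcyusz \cite{ZK} gives $\lambda\in L^2$ such that $J'(\bar q,\bar u)(h,v)\ge(\lambda,D(h,v))$ on this cone. Then $\bar z=T\lambda$ solves \eqref{OS}. Two solutions agree on $I(\bar q)$, so they coincide.
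\end{proof}

In particular, \eqref{OS} holds in every dimension if $b=0$.

\section{Failure of the optimality system}

\begin{theorem}\label{thm:six}
Let $N\ge6$ and $\Omega\setminus\overline\omega\ne\emptyset$. There are a smooth $d$ satisfying Assumption~\ref{ass}, a desired state $u_d\in L^2(\Omega)$, and a function $\bar u$ with the following properties for all $\alpha>0$ and $q_a<0<q_b$. The pair $(0,\bar u)$ is admissible, and
\begin{equation}\label{growth}
J(q,u)\ge J(0,\bar u)+\frac\alpha2\|q\|^2+\frac14\|u-\bar u\|^2
\end{equation}
for all admissible $(q,u)$. The inactive set is all of $\omega$, but the adjoint equation \eqref{adj} has no weak solution.
\end{theorem}

The proof uses the following result, which is proved in Section~\ref{sec:constr}.

\begin{proposition}\label{prop:psi}
Let $N\ge4$ and let $B$ be an open ball. There are a nonzero $\psi\in C^1_c(B)$, a measurable function $a$, and subsets $U_j$, $j\ge j_0$, of a compact subset of $B$ such that
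\begin{itemize}
\item[(a)] $\Delta\psi=a\psi$, and $a^m\psi$ is bounded for every $m\in\mathbb N$;
\item[(b)] $a$ is bounded from below, and bounded outside $\bigcup_{j\ge k}U_j$ for every $k$;
\item[(c)] $U_j$ is covered by $j^C2^{j/2}$ balls of radius $2^{-j/2}$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
\textit{Step 1: The data.} Apply the proposition in a ball $B\subset\Omega\setminus\overline\omega$. For large $j$, mollifying the indicator function of a neighborhood of $U_j$ gives $0\le u_j\in C_c^\infty(B)$ with $u_j=1$ on $U_j$ and
\[
\|u_j\|_{H^2}^2\le j^C2^{-j(N-5)/2}.
\]
Since $N\ge6$, the sum $\bar u=\sum_jju_j$ lies in $H^2\cap H^1_0$. By (b), $a$ is bounded on every set $\{\bar u\le M\}$.

Let $\gamma\in C^\infty(\R)$ be odd with $0\le\gamma'\le1$, equal to the identity on $[-1,1]$, and constant on $[2,\infty)$. Put $\vartheta(t)=\sqrt{1+t^2}-1$ and
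\[
d(x,t)=\Delta\bar u(x)+\gamma\bigl(a(x)(t-\bar u(x))\bigr)+\psi(x)\vartheta\bigl(t-\bar u(x)\bigr).
\]
Then $d(\cdot,0)\in L^2$, and $\partial_td$ is bounded from below. Let $|t|\le M$. Where $\bar u\le M+1$, the function $a$ is bounded. Elsewhere $|t-\bar u|\ge1$, so the $t$-derivatives of the second term vanish unless $|a|\le2$. Thus $d$ is smooth and satisfies Assumption~\ref{ass}. The pair $(0,\bar u)$ is admissible, and $\partial_td(\cdot,\bar u)=a$.

\medskip
\textit{Step 2: Optimality.} For an admissible pair $(q,u)$, the difference $v=u-\bar u$ solves
\[
-\Delta v+\gamma(av)+\psi\vartheta(v)=q\chi_\omega.
\]
Kato's inequality gives $-\Delta|v|\le C|v|$ in $B$, so $|v|\le C\|v\|$ on $\supp\psi$. We test with $\psi$ and use (a) and $|t-\gamma(t)|\le t^4$:
\[
\int\psi^2\vartheta(v)=\int\psi\bigl(av-\gamma(av)\bigr)\le\int|\psi|a^4v^4\le C\|v\|^4.
\]
If $\|v\|\le1$, then $\vartheta(v)\ge cv^2$ on $\supp\psi$, and hence $|(\psi,v)|\le C_0\|v\|^2$. For $\|v\|\ge1$ this is trivial. Set $u_d=\bar u+\varepsilon\psi$ with $\varepsilon=1/(4C_0)$. Then
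\[
J(q,u)-J(0,\bar u)=\tfrac\alpha2\|q\|^2+\tfrac12\|v\|^2-\varepsilon(\psi,v),
\]
which proves \eqref{growth}.

\medskip
\textit{Step 3: The adjoint equation.} Testing \eqref{adj} with $\psi$ would give $0=-\varepsilon\|\psi\|^2$.
\end{proof}

\begin{remark}\label{rem:source}
Suppose that the control bounds are finite and $d(\cdot,0)\in L^p$ with $p>N/2$. Then admissible states are bounded, by Lemma~\ref{lem:S} and a bootstrap. If $|I(\bar q)|>0$, Lemma~\ref{lem:criterion} and \cite{FG} then give \eqref{OS} in any dimension. In the example, $\bar u\in W^{2,p}$ and hence $d(\cdot,0)\in L^p$ for every $p<(N-1)/2$.
\end{remark}

\section{A compactly supported element of the kernel}\label{sec:constr}

We write $X_\rho=\{x:\dist(x,X)<\rho\}$. Let $\beta(x)=C_*\exp(-\lambda/(25-|x|^2))$ for $|x|<5$, and $\beta=0$ otherwise. For large $\lambda$ and $C_*$, differentiation gives $\Delta\beta\ge0$ for $|x|\ge1$ and $\Delta\beta\ge1/|B_1|$ for $1\le|x|\le4$, as well as
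\begin{equation}\label{beta}
-C\beta\le\Delta\beta,\qquad|\Delta\beta|\le C(\tau^4\beta+e^{-\tau})\quad\text{for all }\tau\ge1.
\end{equation}
The next lemma carries a source along paths by means of nonnegative functions.

\begin{lemma}\label{lem:cable}
Let $X^0\subset X\subset\R^N$ be bounded, and suppose that each point of $X$ is joined to $X^0$ by a path in $X$ of length at most $L$. Let $\rho>0$ and $\Lambda=e^{C(1+L/\rho)}$, where $C=C(N)$ is large. There is a smooth $P\ge0$ with $\{P>0\}=X_{6\rho}$ such that, for $\tau\ge1$ and $0<\varepsilon\le1$,
\begin{gather*}
\Delta P\ge\chi_{X_{3\rho}}-\Lambda\chi_{X^0_{2\rho}},\qquad|\Delta P|\le C\tau^4\rho^{-2}P+\Lambda e^{-\tau},\\
P\le\Lambda\rho^2,\qquad P\ge\rho^2e^{-C/\varepsilon}\ \text{ on }X_{(6-\varepsilon)\rho}.
\end{gather*}
\end{lemma}
\begin{proof}
For a set $Y$, put $g_Y(x)=\rho^{2-N}\int_{Y_\rho}\beta((x-z)/\rho)\,dz$. The properties of $\beta$ give $\Delta g_Y\ge\chi_{Y_{3\rho}}-C'\chi_{Y_{2\rho}}$. Let $X^k$ be the set of points joined to $X^0$ by a path in $X$ of length at most $k\rho$, and let $K=\lceil L/\rho\rceil$. Since $X^{k+1}_{2\rho}\subset X^k_{3\rho}$, the lower bounds telescope for $P=\sum_{k=0}^K(C')^{K-k}g_{X^k}$. The other estimates follow from \eqref{beta} and $P\ge g_X$.
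\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
Let $n=N-1\ge3$. We use the coordinates
\[
x=(y_1\cos s,\,y_1\sin s,\,y_2,\dots,y_n),\qquad y_1>0.
\]
Let $d_H$ be the hyperbolic distance on the half-space of points $y$, and let $t=d_H(y,e_1)$. We construct $\psi$ in the solid torus $\T=\{t<1\}$; a dilation and a translation then move it into $B$. Put
\begin{gather*}
\sigma_j=2^j,\quad r_j=2^{-j/2},\quad\Theta_j=2^jj^{-3},\quad t_j=1-\tfrac1j,\\
t_j'=t_j+\tfrac34(t_{j+1}-t_j),\qquad A_j=\tfrac14\sum_{i<j}\sigma_i(t_{i+1}-t_i).
\end{gather*}
Then $A_j\sim2^{j-2}j^{-2}$ and $\Theta_j=o(A_{j+1}-A_j)$. We use the indices $j\ge j_0$ with $j_0$ large, and all constants are independent of $j$ and $j_0$. The function $\sigma=\max\{\sigma_{j_0},2^{1/(1-t)}\}$ is comparable to $\sigma_j$ for $t_{j-1}\le t\le t_{j+1}$.

\medskip
\textit{Step 1: Harmonic waves.} Let $\nu=(n-1)/2$. A function $y_1^{-\nu}K(d_H(y,p))\sin\sigma_js$ is harmonic if $k=(\sinh)^\nu K$ solves
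\[
k''=\bigl(\sigma_j^2+\nu(\nu-1)\sinh^{-2}\bigr)k.
\]
The coefficient is nonincreasing, so for the positive decaying solution $-k'/k$ lies between $\sigma_j$ and the square root of the coefficient. Let $K_j$ be the corresponding $K$, normalized by $K_j(1/\sigma_j)=1$ and redefined as $1$ on $[0,1/\sigma_j]$. Then $|K_j'|\le C\sigma_jK_j$ and $\log K_j(\varrho)=-\sigma_j\varrho+O(j)$ for $\varrho\le3$.

Let $\Pi_j$ be the set of vertices of the closed cubes of the lattice $e_1+j^{-4}\mathbb Z^n$ that meet the sphere $\{t=t_j\}$. Define
\[
W_j(y)=e^{-A_j}y_1^{-\nu}\sum_{p\in\Pi_j}K_j(d_H(y,p)).
\]
Then $|\nabla W_j|\le C\sigma_jW_j$ and $\log W_j=-A_j-\sigma_j|t-t_j|+o(\Theta_j)$. In particular,
\begin{equation}\label{ratio}
\log(W_{j+1}/W_j)=3\sigma_j(t-t_j')+o(\Theta_j)\qquad\text{for }t_j\le t\le t_{j+1}.
\end{equation}
Let $\zeta_j(t)$ be a standard cutoff that equals $1$ within distance $j^{-3}$ of $[t_{j-1}',t_j']$ and vanishes beyond distance $2j^{-3}$. For $j=j_0$ we omit the cutoff at the lower end. Put
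\[
W=\sum_j\zeta_jW_j,\qquad h=\sum_j\zeta_jW_j\sin\sigma_js.
\]
By \eqref{ratio}, each wave is cut off only where its neighbor is larger by a factor $e^{\Theta_j}$. Hence $|\nabla W|\le C\sigma W$, and
\begin{equation}\label{h}
|\Delta h|\le\sigma^{-6}W
\end{equation}
outside the $C/\sigma_j$-neighborhoods of the circles $\{y=p\}$, $p\in\Pi_j$.

\medskip
\textit{Step 2: Removing the waves from a network of tubes.} Choose lattice points $p_j^{\rm in}$ and $p_j^{\rm out}$ on the ray $\{\lambda e_1:\lambda>1\}$, with $t=t_{j-1}'+3j^{-3}$ and $t=t_j'-3j^{-3}$ up to $O(j^{-4})$. Let $\Gamma_j$ be the connected graph formed by the edges of the cubes above and the lattice edges between these two points. Orient its edges. For $0\le s\le2\pi$, let $Y_j(s)$ consist of the vertices of $\Gamma_j$ and the points $p+\frac s{2\pi}(p'-p)$, one for each edge $(p,p')$. This finite set is periodic and Lipschitz in $s$. With $\mathbf e=(1,\dots,1)$, put
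\[
Y_j^\pm(s)=Y_j(s)\pm r_j\mathbf e,\qquad\Sigma_j^\pm=\{(s,y):y\in Y_j^\pm(s)\}.
\]
Each $\Sigma_j^\pm$ is a connected union of curves of total length at most $j^C$. Since $n\ge3$, any two points on lattice lines have lattice values in a common coordinate. Thus $\dist(\Sigma_j^+,\Sigma_j^-)\ge2r_j$. Within distance $j^{-3}/2$ of $\Gamma_j$, only the $j$th wave is present and $W=W_j$.

Let $\theta=\sigma_js$. For $m\in\mathbb Z/2\sigma_j\mathbb Z$, put $D_m=\dist(y,Y_j(m\pi/\sigma_j))$, and let $Z_m\subset\R^N$ be the rotation-invariant set $\{2nr_j\le D_m\le3nr_j\}$. Let $\eta_m(y)\in[0,1]$ be a cutoff at scale $r_j$ that equals $0$ for $D_m\le2nr_j$ and $1$ for $D_m\ge3nr_j$. Define
\[
k_m(x)=\sigma_j^N\int_{(Z_m)_{1/\sigma_j}}\beta(\sigma_j(x-z))W_j(z)\,dz.
\]
This function is independent of $s$. It satisfies $k_m\le CW_j$ and $\Delta k_m\ge-C\sigma_j^2k_m$ everywhere, and $k_m\ge cW_j$ on $Z_m$. Let $\xi_m=\xi(\theta-m\pi)$ be a smooth partition of unity with $\xi=1$ on $[-1,1]$ and $\{\xi>0\}=(1-\pi,\pi-1)$. For each $j$, replace $W_j\sin\theta$ in $h$ by
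\[
\sum_m\xi_m\bigl(\eta_mW_j\sin\theta+k_m\sin^3\theta\bigr),
\]
and call the result $\tilde h$. It is smooth in $\T$. It vanishes where $\dist(y,Y_j(s))\le nr_j$, and it equals $h$ where all these distances are at least $4nr_j$. We call the set $\{nr_j\le\dist(y,Y_j(s))\le4nr_j\}$ the $j$th \emph{collar}. On it, $\tilde h\sin\theta\ge0$ and $|\Delta\tilde h|\le C\sigma^2W$.

Where $|\sin\theta|\le c_0$ in the collar, only one $\xi_m$ is nonzero, and
\[
\Delta\tilde h=\sin\theta\,\Bigl[O(\sigma_j/r_j)W_j\chi_{Z_m}+y_1^{-2}\sigma_j^2(6-9\sin^2\theta)k_m+\sin^2\theta\,\Delta k_m\Bigr].
\]
We fix $c_0$ so small that the bracket is nonnegative, which is possible because $\sigma_j/r_j=o(\sigma_j^2)$. Using $|\sin\theta|\le\sigma^{16}|\sin\theta|^3+\sigma^{-8}$ and \eqref{beta} with $\tau=\sigma_j$, we get
\begin{equation}\label{nodal}
\sin\theta\,\Delta\tilde h\ge0,\qquad|\Delta\tilde h|\le C\sigma^{18}|\tilde h|+C\sigma^{-6}W\qquad\text{if }|\sin\theta|\le c_0.
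\end{equation}
Let $\mathcal B_j^\pm$ be the part of the collar where $\pm\sin\theta\ge c_0$. On these sets, $\Delta\tilde h$ may have the wrong sign.

\medskip
\textit{Step 3: Correcting the sign.} Join each point of $\mathcal B_j^\pm$, at fixed $s$, to $Y_j^\pm(s)$ by a path of length at most $Cr_j$ that keeps distance $cr_j$ from $Y_j^\mp(s)$. This is possible because both endpoints have distance at least $r_j$ from $Y_j^\mp(s)$, and at most $2n+1$ points of that set are nearby.

Let $s_j=\pi/(3\sigma_j)$ and $x_j^\pm=(\pm s_{j-1},\,p_j^{\rm in}\pm r_j\mathbf e)\in\Sigma_j^\pm$. The $j$th \emph{bridge} is the segment from $(\pm s_j,\,p_j^{\rm out}\pm r_j\mathbf e)\in\Sigma_j^\pm$ to $x_{j+1}^\pm$. Its length is $O(j^{-3})$, and $\sin\sigma_js=\sin\sigma_{j+1}s=\pm\sqrt3/2$ on it. For a small constant $c_1$, let $R_j^\pm=B(x_j^\pm,2c_1r_j)$. Let $X_j^\pm$ be the union of the paths, the bridge, and $R_{j+1}^\pm$. Lemma~\ref{lem:cable} provides
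\begin{align*}
P_j^\pm&\quad\text{for }X=X_j^\pm,\ X^0=X_j^\pm\cap\Sigma_j^\pm,\ \rho=c_1/\sigma_j,\\
\hat P_j^\pm&\quad\text{for }X=\Sigma_j^\pm,\ X^0=\{x_j^\pm\},\ \rho=c_1r_j.
\end{align*}
In both cases $\Lambda\le e^{C_1\Theta_j}$. With $\mu_j=e^{-A_j+\Theta_j}$, define
\[
P^\pm=\sum_j\mu_j\bigl(P_j^\pm+e^{C_1\Theta_j}\hat P_j^\pm\bigr),\qquad\psi_0=\tilde h+P^+-P^-.
\]

If $c_1$ is small, then $P^+P^-=0$, and $\pm\tilde h\ge0$ on $\{P^\pm>0\}$. Indeed, $\tilde h$ vanishes near $\Sigma_j^\pm$. Nearby paths and bridges of opposite signs are separated by the sign of a sine. The paths avoid $\Sigma_j^\mp$ by construction. The bridges avoid $\Sigma_j^\mp$ and $\Sigma_{j+1}^\mp$ because $\pm y_2\ge r_{j+1}$ on them, whereas $y_2$ has the opposite sign on the nearby parts of these sets. Consequently,
\[
|\psi_0|=|\tilde h|+P^++P^-.
\]

The negative part of the lower bound for $\Delta P_j^\pm$ is compensated by $\hat P_j^\pm$. That for $\Delta\hat P_{j+1}^\pm$ is compensated by $P_j^\pm$, since $\mu_{j+1}e^{2C_1\Theta_{j+1}}\le\mu_j/2$. Thus
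\begin{equation}\label{feed}
\Delta P^\pm\ge\tfrac12\sum_j\mu_j\chi_{X_j^\pm}\qquad\text{outside }R:=R_{j_0}^+\cup R_{j_0}^-.
\end{equation}
On the supports of $P_j^\pm$ and $\hat P_j^\pm$ we have
\begin{equation}\label{Wsize}
e^{-\sigma_j/2}\le W\le\mu_je^{-\Theta_j/2}.
\end{equation}
Hence $|\psi_0|\ge W$ on $\mathcal B_j^\pm$ and on $R$, and $\Delta P^\pm\ge|\Delta\tilde h|$ on $\mathcal B_j^\pm$. Lemma~\ref{lem:cable} with $\tau=\sigma_j$ also gives $|\Delta P^\pm|\le C\sigma^6P^\pm+\sigma^{-6}W$.

Let $U_j$ be the $Cr_j$-neighborhood of $\Sigma_j^+$ and the $j$th positive bridge, where $C$ is so large that $U_j$ contains the $j$th collar and these supports. Then (c) holds. With $U=\bigcup U_j$, the estimates \eqref{h}--\eqref{Wsize} give
\begin{equation}\label{approx}
\begin{aligned}
|\Delta\psi_0|&\le\sigma^{19}\chi_U|\psi_0|+\sigma^{-5}W&&\text{in }\T,\\
\sign(\psi_0)\Delta\psi_0&\ge-\sigma^{-5}W&&\text{in }\T\setminus R.
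\end{aligned}
\end{equation}
For the second line, note that if $\psi_0$ and $\sin\theta$ have opposite signs at a point of a collar, then $\tilde h$ vanishes near that point.

\medskip
\textit{Step 4: The set where $\psi_0$ is small.} Let
\[
H=\{|\psi_0|\ge W/\sigma\},\qquad E=\{0<|\psi_0|<W/\sigma\}.
\]
We claim that, uniformly in $x\in\T$ as $j_0\to\infty$,
\begin{equation}\label{thin}
|E\cap B(x,1/\sigma(x))|=o(\sigma(x)^{-N}).
\end{equation}
Let $j$ be an index with $\sigma_j$ comparable to $\sigma(x)$, and put $\varepsilon=j^{-1/2}$. Only boundedly many of the functions $P_i^\pm$, $\hat P_i^\pm$, $k_m$ are relevant in the ball. Each is positive exactly on a set $X_{6\rho}$ with $\rho\ge c/\sigma$. The shell $X_{6\rho}\setminus X_{6\rho-\varepsilon/\sigma}$ has measure $O(\varepsilon\sigma^{-N})$ in the ball. To see this, divide it into finitely many parts according to the direction of a nearest point of $\overline X$. Starting in one part and moving in its direction, $\dist(\cdot,X)$ decreases at a rate of at least $1/2$ over a length $\rho$. Fubini's theorem gives the bound.

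We discard these shells. In a collar, we also discard the points with $|\sin\theta|<\sigma^{-1/6}$ or $0<\xi_m<\sigma^{-1/8}$ for some $m$. Finally, we discard the points with $|h|<W/\sigma$. These sets have measure $o(\sigma^{-N})$ as well; for the last one, note that for fixed $y$, the quotient $h/W$ is a convex combination of two consecutive sines.

Consider a remaining point with $\psi_0\ne0$. If some $P_i^\pm$ or $\hat P_i^\pm$ is positive there, then $|\psi_0|\ge\mu_i\sigma^{-3}\exp(-C\sigma r_i/\varepsilon)\ge W$ by Lemma~\ref{lem:cable} and \eqref{Wsize}. If $\tilde h=h$ there, then $|\psi_0|\ge W/\sigma$. Otherwise, some $m$ has $\xi_m>0$ and either $\eta_m=1$ or $k_m\ge e^{-C/\varepsilon}W$. Then $|\psi_0|\ge\sigma^{-5/8}e^{-C\sqrt j}W\ge W/\sigma$. This proves \eqref{thin}.

\medskip
\textit{Step 5: An exact solution.} Put $V=\sigma^3$ on $\T\setminus E$. On $E$, let $V$ be the projection of $\Delta\psi_0/\psi_0$ onto $[0,\sigma^{19}\chi_U]$. Let $F=(\Delta\psi_0-V\psi_0)\chi_{\T\setminus H}$. Since $R\subset H$, \eqref{approx} gives $|F|\le\sigma^{-5}W$.

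Solve $-\Delta v_l+Vv_l=F$ in $\{t<t_l\}$ with zero boundary values, and extend $w=|v_l|$ by zero. Then $-\Delta w+Vw\le|F|$ in $\T$. Let $B'=B(x,1/\sigma(x))$ and $M=\sup_{2B'}w$. On $2B'$, both $\sigma$ and $W$ vary by a bounded factor. The mean value inequality and a test with a cutoff function give
\[
w(x)\le\frac1{|B'|}\int_{B'}w+C\sigma^{-7}W,\qquad\sigma^3\int_{B'\setminus E}w\le C\sigma^{2-N}M+C\sigma^{-5-N}W.
\]
With \eqref{thin}, this yields $w(x)\le o(1)M+C\sigma^{-7}W$. Taking the supremum of $\sigma^7w/W$, which is finite, we obtain $w\le C\sigma^{-7}W$. A subsequence of $(v_l)$ therefore converges to a solution $v$ in $\T$ with the same bound.

The function $\psi=\psi_0+v$ satisfies $\Delta\psi=a\psi$ with
\[
a=V\ \text{ on }\T\setminus H,\qquad a=\frac{\Delta\psi_0+\sigma^3v}{\psi_0+v}\ \text{ on }H.
\]
On $H$ we have $|v|\le C\sigma^{-6}|\psi_0|$, so $\psi\ne0$ there. The set $\{\psi_0=0\}\setminus U$ is null. Hence \eqref{approx} gives, almost everywhere,
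\[
|a|\le\sigma^{20},\qquad a\ge-1\ \text{ outside }R,\qquad|a|\le1\ \text{ outside }U.
\]
Moreover, $|\psi|\le e^{-A_j/2}$ for $t_j\le t\le t_{j+1}$. Thus $\psi$, $\Delta\psi$, and, by interior estimates, $\nabla\psi$ decay faster than any power of $1/\sigma$ at $\partial\T$. Extending $\psi$ and $a$ by zero proves (a) and (b).
\end{proof}

\section{Optimality system in dimension four}

\begin{theorem}\label{thm:four}
Let $N=4$, and let Assumption~\ref{ass} hold. If $(\bar q,\bar u)$ is a local solution of \eqref{P} with $|I(\bar q)|>0$, then the optimality system \eqref{OS} has exactly one solution $\bar z\in H^1_0(\Omega)$.
\end{theorem}

We need a unique continuation principle that assumes no integrability of the potential.

\begin{proposition}\label{prop:ucp}
Let $\Omega\subset\R^4$ be a bounded domain and $a\ge-b$. Suppose that there are balls $B_i=B(x_i,r_i)$ with $r_i<1$ and $\sum|\log r_i|^{-4}<\infty$, such that $a$ is bounded outside $\bigcup_{i\ge k}B_i$ for every $k$. Let $\psi\in H^1_{\rm loc}(\Omega)$ satisfy $\Delta\psi=a\psi\in L^1_{\rm loc}(\Omega)$. If $\psi$ vanishes on a set of positive measure, then $\psi=0$.
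\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Extend $g=|\bar q|\chi_\omega+b|\bar u|+|d(\cdot,0)|\in L^2$ by zero. Lemma~\ref{lem:S} and a dyadic decomposition of the kernel $|x-y|^{-2}$ give
\[
|\bar u(x)|\le C\|g\|+C\sum_{j\ge4}\|g\|_{L^2(B(x,2^{-j}))}.
\]
For $l\in\mathbb N$, consider the points where $\|g\|^2_{L^2(B(x,2^{-j}))}>2^lj^{-4}$ for some $j\ge4$. Vitali's lemma covers them by balls of radii $5\cdot2^{-j_i}$ with $\sum j_i^{-4}\le2^{-l}\|g\|^2$. Outside these balls $\bar u$ is bounded, and so is $a=\partial_td(\cdot,\bar u)$. The union of these families over $l$ satisfies the hypothesis of Proposition~\ref{prop:ucp}. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ucp}]
Let $\M_rf(x)$ denote the mean of $|f|$ over $B(x,r)$. Kato's inequality gives $-\Delta|\psi|+(a+b)|\psi|\le b|\psi|$. We use the upper semicontinuous representative of $|\psi|$. For $br^2\le1$, the standard estimates for subsolutions are
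\begin{equation}\label{sub}
|\psi|\le C\M_r\psi,\qquad\M_r(\Delta\psi)\le Cr^{-2}\M_{2r}\psi,\qquad|\psi(x)|\le e^{br^2}\max_{\partial B(x,r)}|\psi|.
\end{equation}
For small $r_i$, the first two imply
\begin{equation}\label{hole}
\int_{B_i}|\Delta\psi|\le Cr_i\int_{B(x_i,r_i^{1/4})}|\psi|.
\end{equation}
We may discard finitely many balls at any time, at the price of a larger bound for $a$ outside the others.

\medskip
\textit{Step 1: Reduction.} By the Borel--Cantelli lemma, almost every $x_0$ satisfies $|x_i-x_0|\ge r_i^{1/13}$ for all large $i$. Let such a point also be a density point of $\{\psi=0\}$. We show that $\psi=0$ on the ball about $x_0$ of radius $\frac16\min\{\dist(x_0,\partial\Omega),(1+b)^{-1/2}\}$. The assertion then follows by connectedness.

After translating, scaling, and discarding balls, we have $x_0=0$, $B(0,2)\subset\Omega$, $b\le1/4$, and $r_i\le|x_i|^{12}$. We must show that $\psi=0$ on $B(0,1/3)$. The first estimate in \eqref{sub} and the density property give $\sup_{B(0,r)}|\psi|=o(1)\sup_{B(0,2r)}|\psi|$. Thus $\psi$ vanishes to infinite order at $0$.

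\medskip
\textit{Step 2: Exponential decay.} Let $\Gamma_m(x,y)$ be the kernel $|x-y|^{-2}$ minus its Taylor polynomial in $x$ of degree $m-1$. With $\lambda=|x|/|y|$ and the Chebyshev polynomials $\mathsf U_m$ of the second kind, evaluated at $x\cdot y/(|x||y|)$, we have
\[
\Gamma_m(x,y)=\lambda^m(\mathsf U_m-\lambda\mathsf U_{m-1})|x-y|^{-2},\qquad|\mathsf U_m|\le m+1.
\]
Scaling gives $\int|x|^{-m-7/2}|\Gamma_m(x,y)|\,dx\le Cm|y|^{-m-3/2}$. Let $u=\eta\psi$ with a cutoff $\eta$. By \eqref{sub}, both $u$ and $\Delta u$ are integrable against every power of $|x|$. So $u$ differs from a fixed multiple of $\int\Gamma_m(\cdot,y)\Delta u(y)\,dy$ by a polynomial of degree less than $m$. This polynomial is integrable against $|x|^{-m-7/2}$ near $0$, hence zero. Therefore
\[
\int|x|^{-m-7/2}|u|\le Cm\int|x|^{-m-3/2}|\Delta u|.
\]
Take $\rho=1/m$ and let $\eta$ be supported in $B(0,2\rho)$ and equal to $1$ on $B(0,\rho)$. If $B_i$ meets $B(0,2\rho)$, then $r_i^{1/4}\le|x_i|/m$, so the weights vary by a bounded factor on $B(x_i,r_i^{1/4})$. By \eqref{hole} and $\sum r_i<\infty$,
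\[
\int_{B(0,\rho)}|x|^{-m-7/2}|\psi|\le Cm\rho^2\int_{B(0,3\rho)}|x|^{-m-7/2}|\psi|+Cm\rho^{-m-7/2}.
\]
Absorbing the integral over $B(0,\rho)$ on the right gives $\int_{B(0,\rho/2)}|\psi|\le Cm2^{-m}$. Hence $|\psi(x)|\le Ce^{-c/|x|}$ near $0$.

\medskip
\textit{Step 3: A contact point away from the large balls.} The Kelvin transform $f(y)=|y|^{-2}\psi(y/|y|^2)$ decays like $e^{-c|y|}$. Its potential is at least $-|y|^{-4}/4$, and it is $O(|y|^{-4})$ outside the images of the $B_i$. These images lie in balls of radii $r_i^{1/2}$. We rename them $B(y_i,r_i)$; then $|y_i|\le1/r_i$ and $\sum|\log r_i|^{-4}<\infty$. Put $m_i=|\log r_i|^{-5}$.

Suppose that $f$ does not vanish on $\{|y|>3\}$. Choose $y_0$ in this set with $|f(y_0)|>0$ and $\sum m_i\bigl|\log|y_0-y_i|\bigr|<\infty$. Discard balls until $\sum m_i\le1$ and
\[
\sum m_i\Bigl(\bigl|\log|y_0-y_i|\bigr|+\log(3+|y_i|)\Bigr)<\log^2|y_0|-\log^23.
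\]
For large $\tau$, define
\[
\phi(y)=\log^2|y|+\sum_{r_i\ge\tau^{-8}}m_i\log|y-y_i|.
\]
Comparing with $y_0$, we see that $|f|e^{\tau\phi}$ attains its maximum over $\{|y|\ge1\}$ at a point $y^*$ with $R:=|y^*|>3$. The decay of $f$ gives $\log R\le C\log\tau$. We pass to the variable $z=y/R$ and keep the names $f$ and $\phi$. In $B(z^*,1/2)$, the potential is at least $-1$, and it is bounded independently of $\tau$ outside the balls $B(z_i,r_i)$.

Let $\delta_i=|z^*-z_i|>0$ for the indices that occur in $\phi$. By the last estimate in \eqref{sub}, each sphere $|z-z^*|=r\le1/2$ contains a point with $\tau(\phi(z)-\phi(z^*))\le r^2$. Since $|z-z_i|\ge|\delta_i-r|$, we obtain
\[
\sum m_i\log|1-r/\delta_i|\le Cr\log R.
\]
We integrate against $r^{-5/4}\,dr$. The identity $\int_0^\infty\log|1-r|\,r^{-5/4}dr=4\pi$ implies that $\int_0^{1/2}\log|1-r/\delta|\,r^{-5/4}dr\ge\delta^{-1/4}-C$ for all $\delta>0$. Hence
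\[
\sum m_i\delta_i^{-1/4}\le C\log R
\]
with an absolute constant. If $\delta_i\le1/2$, then $R\le2/r_i$, and so $\delta_i\ge c|\log r_i|^{-24}$. This is at least $2r_i$ if enough balls were discarded, and it is at least $c(\log\tau)^{-24}$.

Put $\Lambda=(\log\tau)^{100}$. On $B(z^*,1/\Lambda)$, the first three derivatives of $\phi$ are bounded by $\Lambda$, and only balls with $r_i<\tau^{-8}$ occur. The Hessian of $\log|z-z_i|$ has nonnegative trace on every two-dimensional plane. That of $\log^2(R|z|)$ at $z^*$ has the eigenvalues $2-2\log R$ and $2\log R$, the first being simple. Thus $D^2\phi(z^*)$ has trace at least $2$ on every such plane.

\medskip
\textit{Step 4: A quadratic weight with nonzero gradient.} Move $z^*$ to $0$. Let $Q_0$ be the second-order Taylor polynomial of $\phi-\phi(0)$ minus $|z|^2/4$. Its Hessian $\mathsf H$ has trace at least $1$ on every plane, and
\[
|f|e^{\tau Q_0}\le|f(0)|e^{-\tau|z|^2/8}\qquad\text{for }|z|\le\tau^{-1/100}.
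\]
Let $\varepsilon=\tau^{-1/10}$. If $|\nabla Q_0(0)|\ge\varepsilon/2$, put $Q=Q_0$.

Otherwise, let $e$ be a unit eigenvector of $\mathsf H$ with positive eigenvalue. On this ball, $|f|\exp\bigl(\tau(Q_0+\varepsilon|z\cdot e|+|z|^2/16)\bigr)$ has a maximum point $z'$ with $|z'|\le16\varepsilon$. We may assume that $z'\cdot e\ge0$. With $Q_1=Q_0+\varepsilon z\cdot e+|z|^2/16$, the point $z'$ also maximizes $|f|e^{\tau Q_1}$, and $\partial_eQ_1(z')\ge\varepsilon/2$. Put $Q=Q_1-Q_1(z')-|z-z'|^2/16$, and move $z'$ to $0$.

In both cases, after normalizing $|f(0)|=1$, we have $Q(0)=0$, $D^2Q=\mathsf H$, and
\begin{equation}\label{gauss}
\varepsilon/2\le|\nabla Q(0)|\le2\Lambda,\qquad|f|e^{\tau Q}\le e^{-\tau|z|^2/16}\quad\text{for }|z|\le\varepsilon.
\end{equation}

\medskip
\textit{Step 5: A Carleman estimate.} Let $\ell=\tau^{-1/3}$. We claim that
\begin{equation}\label{carl}
\tau\|e^{\tau Q}u\|\le\|e^{\tau Q}\Delta u\|\qquad\text{for }u\in C_c^\infty(B(0,\ell)).
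\end{equation}
Put $g=\tau\nabla Q$, $\kappa=|g(0)|\ge\tau^{9/10}/2$, and $\nu=g(0)/\kappa$. Then $|g-g(0)|\le\tau^{-1/5}\kappa$ on the ball. Let $v=e^{\tau Q}u$ with $\|v\|=1$. We have $e^{\tau Q}\Delta u=L_1v+L_2v$, where $L_1=\Delta+|g|^2$ and $L_2=-2g\cdot\nabla-\operatorname{div}g$. Integration by parts gives
\[
\|e^{\tau Q}\Delta u\|^2=\|L_1v\|^2+\|L_2v\|^2+4\tau\int\mathsf H(\nabla v,\nabla v)+\mathsf H(g,g)v^2,
\]
and $\|\nabla v\|^2=\|gv\|^2-(L_1v,v)$. Let $D=\|L_1v\|+\|L_2v\|$. If $D>\kappa^{9/5}$, the integral term is $O(\tau\Lambda(\kappa^2+D))=o(D^2)$, and \eqref{carl} follows. Otherwise,
\[
\|\nabla v\|^2=\kappa^2(1+O(\tau^{-1/6})),\qquad\|\partial_\nu v\|=O(\tau^{-1/6}\kappa).
\]
The trace condition implies $\mathsf H(\xi,\xi)\ge(1-\mathsf H(\nu,\nu))|\xi|^2-C\Lambda|\xi||\xi\cdot\nu|$ for all $\xi$. Hence the integral is at least $\kappa^2(1-O(\Lambda\tau^{-1/6}))$, and \eqref{carl} follows again.

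\medskip
\textit{Step 6: Contradiction.} Let $\varsigma=\tau^{-2}$. The weight $e^{\tau Q}$ varies by a bounded factor at this scale. Since $r_i^{1/4}<\varsigma$ for all balls that occur, \eqref{hole} gives $\M_{2\varsigma}(\Delta f)\le C\M_{4\varsigma}f$. Let $f_\varsigma$ be a radial mollification of $f$ at scale $\varsigma$. Then $f-f_\varsigma$ is the convolution of $\Delta f$ with a kernel supported in $\overline{B(0,\varsigma)}$ and of $L^1$ norm $O(\varsigma^2)$. With \eqref{sub}, we obtain
\[
|\Delta f_\varsigma|\le C\M_{4\varsigma}f,\qquad|f|\le C\M_\varsigma f_\varsigma+C\varsigma^2\M_{4\varsigma}f.
\]
Apply \eqref{carl} to $\eta f_\varsigma$, where $\eta\in C_c^\infty(B(0,\ell))$ equals $1$ on $B(0,\ell/2)$. By \eqref{gauss}, all contributions from $|z|\ge\ell/4$ are $O(e^{-\tau^{1/4}})$. Thus $X=\|e^{\tau Q}f\|_{L^2(B(0,2\ell))}$ satisfies
\[
X\le C(\tau^{-1}+\varsigma^2)X+O(e^{-\tau^{1/4}}).
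\]
On the other hand, $1=|f(0)|\le C\varsigma^{-2}X$ by \eqref{sub}. For large $\tau$ this is a contradiction. Hence $f=0$ on $\{|y|>3\}$, that is, $\psi=0$ on $B(0,1/3)$.
\end{proof}

\section{Second-order sufficient optimality conditions}

For $N\le3$, it is proved in \cite[Section~6]{V} that an admissible pair satisfying \eqref{OS} is a strict local solution if
\[
\mathcal Q(h,v)=\alpha\|h\|^2+\|v\|^2-\int_\Omega\partial_{tt}d(\cdot,\bar u)\bar zv^2
\]
is positive on all nonzero critical directions. An elementary example shows that this range of dimensions is exact.

\begin{proposition}\label{prop:ssc}
Let $N\ge4$, $\Omega\setminus\overline\omega\ne\emptyset$, and $q_a<0<q_b$. There are a smooth $d$ satisfying Assumption~\ref{ass} with $b=0$, a desired state $u_d\in L^2(\Omega)$, and an admissible pair $(0,\bar u)$ that satisfies \eqref{OS} with $\bar z\in C_c^\infty(\Omega)$ and $\mathcal Q(h,v)=\alpha\|h\|^2+\|v\|^2$, but is not a local solution.
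\end{proposition}
\begin{proof}
Fix $x_0\in\Omega\setminus\overline\omega$. Choose $\bar u\in H^2\cap H^1_0$ with $\bar u(x)\to\infty$ as $x\to x_0$, for instance a cutoff of $\log\log(1/|x-x_0|)$. Let $\bar z\in C_c^\infty(\Omega\setminus\overline\omega)$ equal $1$ near $x_0$. Choose disjoint balls $B_j\subset B(x_0,1/j)\cap\{\bar z=1\}$ and numbers $\varepsilon_j\to0$ with $0<\varepsilon_j\le|B_j|/j$ and $\varepsilon_{j+1}\le\varepsilon_j^3$. Let $\gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
d(x,t)=\Delta\bar u(x)+\sum_j\varepsilon_j\chi_{B_j}(x)\,\gamma\bigl((t-\bar u(x))/\varepsilon_j^2\bigr),\qquad u_d=\bar u+\Delta\bar z.
\]
For $|t|\le M$ only finitely many terms are nonzero, so $d$ is smooth. All its $t$-derivatives vanish at $t=\bar u(x)$. This gives \eqref{OS} and the formula for $\mathcal Q$.

For large $j$, take the constant control $q=\varepsilon_j$ and its state $\bar u+v$. Then $-\Delta v+g=\varepsilon_j\chi_\omega$, where $g\ge0$ is the sum above. Thus $v\le C\varepsilon_j\le\varepsilon_{j-1}^2$, and hence $g\le\varepsilon_j\chi_{B(x_0,1/j)}$. It follows that $|v|\le C\varepsilon_j$, and that $v\ge\varepsilon_j(G\chi_\omega-Cj^{-2})\ge2\varepsilon_j^2$ on $B_j$. Therefore
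\[
J(q,\bar u+v)-J(0,\bar u)=O(\varepsilon_j^2)-(g,\bar z)\le C\varepsilon_j^2-\varepsilon_j|B_j|<0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bo} R.~P. Boas, \emph{Entire Functions}, Academic Press, New York, 1954.
\bibitem{BC} J.~F. Bonnans and E. Casas, Optimal control of semilinear multistate systems with state constraints, \emph{SIAM J. Control Optim.} 27 (1989), 446--455.
\bibitem{CKP} E. Casas, O. Kavian, and J.-P. Puel, Optimal control of an ill-posed elliptic semilinear equation with an exponential non linearity, \emph{ESAIM Control Optim. Calc. Var.} 3 (1998), 361--380.
\bibitem{CW} E. Casas and D. Wachsmuth, A note on existence of solutions to control problems of semilinear partial differential equations, \emph{SIAM J. Control Optim.} 61 (2023), 1095--1112.
\bibitem{FG} D.~G. de Figueiredo and J.-P. Gossez, Strict monotonicity of eigenvalues and unique continuation, \emph{Comm. Partial Differential Equations} 17 (1992), 339--346.
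\bibitem{F} A.~V. Fursikov, \emph{Optimal Control of Distributed Systems. Theory and Applications}, AMS, Providence, 2000.
\bibitem{HL} F.~R. Harvey and H.~B. Lawson, $p$-convexity, $p$-plurisubharmonicity and the Levi problem, \emph{Indiana Univ. Math. J.} 62 (2013), 149--169.
\bibitem{H} L. H\"ormander, \emph{Linear Partial Differential Operators}, Springer, Berlin, 1963.
\bibitem{JK} D. Jerison and C.~E. Kenig, Unique continuation and absence of positive eigenvalues for Schr\"odinger operators, \emph{Ann. of Math.} 121 (1985), 463--494.
\bibitem{KN} C.~E. Kenig and N. Nadirashvili, A counterexample in unique continuation, \emph{Math. Res. Lett.} 7 (2000), 625--630.
\bibitem{KT} H. Koch and D. Tataru, Sharp counterexamples in unique continuation for second order elliptic equations, \emph{J. Reine Angew. Math.} 542 (2002), 133--146.
\bibitem{KLP} S. Krymskii, A. Logunov, and F. Pagano, Eigenfunctions with double exponential rate of localization, arXiv:2501.15354, 2025.
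\bibitem{L} J.-L. Lions, \emph{Control of Distributed Singular Systems}, Gauthier-Villars, Paris, 1985.
\bibitem{MZ} E. Malinnikova and J. Zhu, Doubling inequalities and propagation of smallness for Schr\"odinger equations with singular potentials, arXiv:2609.12192, 2026.
\bibitem{Me} V.~Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, \emph{Math. USSR-Sb.} 72 (1992), 343--361.
\bibitem{Pl} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, \emph{Bull. Acad. Polon. Sci.} 11 (1963), 95--100.
\bibitem{S} E.~T. Sawyer, Unique continuation for Schr\"odinger operators in dimension three or less, \emph{Ann. Inst. Fourier} 34 (1984), 189--200.
\bibitem{V} B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641, 2026.
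\bibitem{ZK} J. Zowe and S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, \emph{Appl. Math. Optim.} 5 (1979), 49--62.
\end{thebibliography}
\end{document}
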